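# A short proof of the almost sure rates for plug-in estimates of distortion risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zähle obtained rates of almost sure convergence for plug-in estimates of distortion risk measures from smoothed or multiplicatively censored i.i.d. data. We give a short, self-contained proof of these rates and of the regularity theorems behind them. The rates concern piecewise Hölder distortion functions that are continuous at 1. The underlying distribution function must have sufficiently fast polynomial tail decay and a positive derivative at the quantiles corresponding to the break points. If smoothing is used, it must also be Lipschitz continuous. The original proof imports a strong law for weighted empirical processes. We replace it by the minimum of two elementary pointwise bounds, which also makes separate arguments for smoothing and censoring unnecessary.

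**Key words and phrases.** Distortion risk measure, plug-in estimation, random distribution function, smoothing, censoring, weighted sup-norm

**MSC subject classification.** 62G05, 62G30, 60F15

## 1 Introduction

A distortion risk measure values a financial position by reweighting its distribution function (df) and taking the negative mean. The reweighting is done by a distortion function, that is, a nondecreasing right-continuous $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For $g$ continuous at 1, and with $U:=\mathbb 1_{[0,\infty)}$, the risk of a position with df $F$ is

$$\rho_g(F):=-\int_{\mathbb R}x\,dg(F(x))=\int_{\mathbb R}\big(g(F(t))-U(t)\big)\,dt. \tag{1}$$

The domain $\mathbb F_g$ consists of those df for which the last integrand is integrable. Value-at-Risk, Expected Shortfall and the Wang transform are all of this form. When $F$ is unknown, an estimate $F_n$ of $F$ gives the plug-in estimate $\rho_g(F_n)$.

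For the empirical df, $\rho_g(F_n)$ is an $L$-statistic, a viewpoint exploited by Jones and Zitikis [4]. Zähle [8] treated discontinuous $g$ as well as smoothed and censored data. He proved two regularity theorems for $\rho_g$ [8, Theorems 2.1 and 2.2]. From them he deduced strong consistency [8, Theorems 3.4 and 3.9] and rates of almost sure convergence [8, Theorems 3.5 and 3.10].

The probabilistic core of that proof is a strong law for the weighted uniform empirical process, quoted from Andersen, Giné and Zinn [1, Theorem 7.3]; see Mason [6, 7] for earlier bounds of this kind. It is transferred to $F$ by a quantile transformation, and then to each estimate by a separate group of lemmas. The later treatment in [9, Theorem 2.1] rests on the same result of [1], while [5, Theorem 3.6] takes a weighted strong law as a hypothesis. For Lipschitz $g$ and the plain empirical df, one can instead use almost sure rates in Wasserstein distance, such as those in [3].

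In this article we prove all six theorems without quoting anything from empirical process theory. The starting point is that every estimate in [8] is an average of $n$ i.i.d. *random distribution functions*. Let $V(t)=(1+|t|)^{-p}$, where $F$ has a finite moment of order $p$. Up to almost surely finite factors, the error $n|F_n-\mathbb EF_n|$ of such an average is at most

- $nV$, by Markov's inequality and the ordinary strong law of large numbers;
- $\sqrt{1+nV}\,\log n$, by an exponential moment and the Borel–Cantelli lemma.

The smaller of the two is at most a constant times $(nV)^{1-s}\log n$, for every $s\in[0,1/2]$. This is the weighted rate that is needed. The argument does not recover the sharp integral criterion of [1], but the theorems of [8] do not require it. On the deterministic side, the first regularity theorem is one application of dominated convergence, and the second follows by integrating one pointwise inequality.

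We obtain the full parameter ranges of [8], and some of its hypotheses turn out to be unnecessary, including all conditions on the censoring law on $(0,1]$. Two points in the wording of [8] are false if read literally. First, a piecewise Hölder $g$ must be continuous at 1. Second, the random constant in the rate can in general be made deterministic only from a random index on. Remarks 2.3 and 3.4 give counterexamples.

Section 2 states the regularity theorems, and Section 3 derives consistency and rates. Section 4 proves the regularity theorems. Appendix A proves the second of the two bounds above.

## 2 Regularity of $\rho_g$

Put $\phi_\lambda(t):=(1+|t|)^\lambda$ and $\|\psi\|_\lambda:=\|\psi\phi_\lambda\|_\infty$. For a df $F$ and $d\in(0,1)$, let $F^{\leftarrow}(d):=\inf\{t:F(t)\ge d\}$ and $F^{\rightarrow}(d):=\inf\{t:F(t)>d\}$.

**Theorem 2.1** *Let $F,F_1,F_2,\dots$ be df, and assume that*

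- (i) *$g(x)\le Cx^\beta$ and $1-g(1-x)\le Cx^\beta$ on $[0,1]$, for some $\beta,C>0$;*
- (ii) *$F^{\leftarrow}(d)=F^{\rightarrow}(d)$ whenever $g$ is discontinuous at $d$;*
- (iii) *$F_n\to F$ Lebesgue almost everywhere;*
- (iv) *$\sup_n\|F_n-U\|_\lambda<\infty$ for some $\lambda>1/\beta$.*

*Then all these df belong to $\mathbb F_g$, and $\rho_g(F_n)\to\rho_g(F)$.*

**Theorem 2.2** *Let $\beta,C>0$, $k\in\mathbb N_0$ and $0=d_0<\dots<d_{k+1}=1$. Assume that*

- (i) *$g$ is continuous at 1, and $|g(u)-g(v)|\le C|u-v|^\beta$ whenever $u,v$ lie in the same interval $(d_i,d_{i+1})$;*
- (ii) *$F\in\mathbb F_g$ has a finite, positive derivative at $x_i:=F^{\leftarrow}(d_i)$ for $i=1,\dots,k$.*

*Let $\lambda\ge1$ and $\lambda\beta>1$. Then there is a finite constant $K$ such that every df $G$ with $\|G-F\|_\lambda<\infty$ belongs to $\mathbb F_g$ and satisfies*

$$|\rho_g(G)-\rho_g(F)|\le K\,\|G-F\|_\lambda^{\beta\wedge1}. \tag{2}$$

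The proofs are in Section 4.

**Remark 2.3** Taking $G=F_n$ gives [8, Theorem 2.2] for all $n$, without the assumption $\|F_n-F\|_\infty\to0$. The supplement stated there for $g$ Hölder-$\beta$-continuous on all of $[0,1]$ is included. Indeed, such a $g$ is nonconstant, so $\beta\le1$, and then $\lambda\beta>1$ forces $\lambda>1$.

Continuity at 1 is tacit in [8], where $k=0$ is identified with Hölder continuity on $[0,1]$. It cannot be omitted. For $g=\mathbb 1_{\{1\}}$, $F=U$ and $F_n=(1-\frac1n)U+\frac1n\mathbb 1_{[1,\infty)}$, we have $\|F_n-F\|_\lambda\le2^\lambda/n$, but $|\rho_g(F_n)-\rho_g(F)|=1$. ◇

## 3 Plug-in estimation of $\rho_g(F)$

A random df is a stochastic process on $\mathbb R$ whose paths are df. Let $G_1,G_2,\dots$ be i.i.d. random df with mean $F(t)=\mathbb EG_1(t)$. The basic example is $G_i=\mathbb 1_{[X_i,\infty)}$.

For a df $G$ and $\varepsilon\ge0$, let $P_\varepsilon G$ be the df of $Y+\sqrt\varepsilon Z$, where $Y$ has df $G$ and $Z$ is an independent standard normal variable. Fix a bounded deterministic sequence $(\varepsilon_n)\subset[0,\infty)$, and set

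$$F_n:=\frac1n\sum_{i=1}^nP_{\varepsilon_n}G_i,\qquad m_n:=\mathbb EF_n=P_{\varepsilon_n}F. \tag{3}$$

Both estimates of [8] have this form, as we check in Sections 3.1 and 3.2. The tail condition of [8] is

$$|F(t)-U(t)|=O(|t|^{-\gamma})\qquad\text{as }|t|\to\infty. \tag{4}$$

**Lemma 3.1** *Assume (4). Let $0<p<\gamma$ and $V:=\phi_{-p}$.*

- (a) *There are a finite constant $a$ and an almost surely finite random variable $A$ such that, for all $n$,*
$$|F-U|\le aV,\qquad |m_n-U|\le aV,\qquad |F_n-U|\le AV.$$
- (b) *For $s\in[0,1/2]$, almost surely $\|F_n-m_n\|_{p(1-s)}=O(n^{-s}\log n)$.*
- (c) *If $F$ has Lipschitz constant $L$ and $q\in(0,1/2)$, then $\|m_n-F\|_{p(1-2q)}\le L^{2q}(2a)^{1-2q}\varepsilon_n^{\,q}$.*

**Proof** (a) Write $M(G):=\int\phi_p\,dG$. The number $|G(t)-U(t)|$ is at most the $dG$-mass of $\{x:|x|\ge|t|\}$. Markov's inequality therefore gives $|G-U|\le M(G)V$.

Since $\phi_p(x+y)\le\phi_p(x)\phi_p(y)$, we have $M(P_{\varepsilon_n}G)\le\kappa M(G)$, where $\kappa:=\sup_n\mathbb E\phi_p(\sqrt{\varepsilon_n}Z)\in[1,\infty)$. So we may take

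$$a:=\kappa M(F),\qquad A:=\kappa\sup_n\frac1n\sum_{i=1}^nM(G_i).$$

The variables $M(G_i)$ are i.i.d. with mean $M(F)$, which is finite by (4). Hence $A<\infty$ almost surely, by the strong law of large numbers.

(b) By (a), $m_n\wedge(1-m_n)\le aV$. Thus (a) and Lemma A.1 give, almost surely for all large $n$, the two bounds

$$n|F_n-m_n|\le(A+a)\,nV,\qquad n|F_n-m_n|\le6\sqrt{1+a\,nV}\,\log n$$

on all of $\mathbb R$. Where $nV\le1$, use the first bound and $nV\le(nV)^{1-s}$. Where $nV>1$, use the second bound and $\sqrt{1+a\,nV}\le\sqrt{1+a}\,(nV)^{1-s}$. In both cases,

$$|F_n-m_n|\le\big(A+a+6\sqrt{1+a}\big)\,V^{1-s}\,n^{-s}\log n .$$

(c) We have $|m_n-F|\le L\,\mathbb E|\sqrt{\varepsilon_n}Z|\le L\sqrt{\varepsilon_n}$, and also $|m_n-F|\le2aV$ by (a). Raise these bounds to the powers $2q$ and $1-2q$, and multiply. □

The interpolation in (c) is the idea behind the bias estimate in [8, Lemma 3.2].

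**Theorem 3.2 (Strong consistency)** *Assume (i) and (ii) of Theorem 2.1, and (4) for some $\gamma>1/\beta$. If $\varepsilon_n\to0$, then almost surely $F,F_1,F_2,\ldots\in\mathbb F_g$ and $\rho_g(F_n)\to\rho_g(F)$.*

**Proof** Lemma A.1 gives $\|F_n-m_n\|_\infty\to0$ almost surely, and $m_n\to F$ at every continuity point of $F$. This proves condition (iii) of Theorem 2.1. Condition (iv) follows from Lemma 3.1(a) with $\lambda=p\in(1/\beta,\gamma)$. □

**Theorem 3.3 (Rate of convergence)** *Assume (i) and (ii) of Theorem 2.2, and put $b:=\beta\wedge1$. Assume (4) for some $\gamma>1/b$. Unless all $\varepsilon_n$ vanish, assume also that $F$ is Lipschitz continuous. Let*

$$0<r<\min\Big\{\frac12,\;1-\frac1{b\gamma}\Big\},\qquad 0<q<\frac12-\frac1{2b\gamma}.$$

*Then there are a finite constant $K'$ and nonnegative random variables $R_n$ such that, almost surely, all $F_n$ belong to $\mathbb F_g$, all $R_n$ are finite, $R_n\to0$, and*

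$$|\rho_g(F_n)-\rho_g(F)|\le R_n\,n^{-br}+K'\varepsilon_n^{\,bq},\qquad n\in\mathbb N. \tag{5}$$

*In particular, $R_n$ may be replaced in (5) by the almost surely finite random variable $\sup_jR_j$.*

**Proof** The bounds on $r$ and $q$ allow us to choose $s\in(r,1/2)$ and $p\in(0,\gamma)$ with

$$\lambda:=p\min\{1-s,\,1-2q\}>1/b.$$

Then $\lambda>1$ and $\lambda\beta>1$. Since $\lambda\le p$, Lemma 3.1(a) shows that $\|F_n-m_n\|_\lambda$ and $\|m_n-F\|_\lambda$ are almost surely finite. Theorem 2.2 and $b\le1$ now give $F_n\in\mathbb F_g$ and

$$|\rho_g(F_n)-\rho_g(F)|\le K\|F_n-m_n\|_\lambda^b+K\|m_n-F\|_\lambda^b .$$

Set $R_n:=K(n^r\|F_n-m_n\|_\lambda)^b$. This tends to 0 almost surely by Lemma 3.1(b). The second summand vanishes if $\varepsilon_n=0$. Otherwise it is at most $K'\varepsilon_n^{bq}$ by Lemma 3.1(c). □

### 3.1 Uncensored data, smoothed empirical df

Let $X_1,X_2,\dots$ be i.i.d. with df $F$, and take $G_i=\mathbb 1_{[X_i,\infty)}$. Then (3) is the empirical df smoothed by the Gaussian kernel of variance $\varepsilon_n$. Since $1/b=\max\{1,1/\beta\}$, Theorem 3.3 gives [8, Theorem 3.5] with the same ranges of $\gamma$, $r$ and $q$. Theorem 3.2 gives [8, Theorem 3.4] without its Lipschitz assumption.

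**Remark 3.4** If $g$ is Hölder-$\beta$-continuous on all of $[0,1]$, then $b=\beta$ by Remark 2.3. So the exponents that [8] states separately for this case are those of (5).

For such $g$, Theorems 3.5 and 3.10 of [8] also assert that the coefficient of $n^{-br}$ may be deterministic. Since $R_n\to0$, any positive constant works from an almost surely finite index on. In general no constant works for all $n$. For $g(x)=x$ and standard normal data, $|\rho_g(F_1)-\rho_g(F)|=|X_1|$ is unbounded. ◇

### 3.2 Censored data

Let $F$ be the df of $\tilde X/W$, where $\tilde X\le0$ and $W\in(0,1]$ are independent, and $W$ has a known df $H$. One observes i.i.d. copies $\tilde X_i$ of $\tilde X$. Let $G_i$ be the df of $x/W$, evaluated at the parameter value $x=\tilde X_i$:

$$G_i(t)=H\big((\tilde X_i/t)\wedge1\big)\quad(t<0),\qquad G_i(t)=1\quad(t\ge0).$$

These are i.i.d. random df, and $\mathbb EG_i=F$ by independence. With $\varepsilon_n=0$, (3) is the estimate of [8, (12)].

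Theorems 3.2 and 3.3 therefore apply with no further condition on $H$. They contain Theorems 3.9 and 3.10 of [8], the latter understood as in Remark 3.4. Those results require a density $h(x)=O(x^{\delta-1})$ of $H$ with $1/\beta<\delta<\gamma$. Their rates have $\max\{1,\delta\}$ in place of $1/b$, and $\max\{1,\delta\}\ge1/b$.

## 4 Proof of the regularity theorems

### 4.1 Proof of Theorem 2.1

By (i), the countably many discontinuities of $g$ lie in $(0,1)$. By (ii), $F$ takes each of these values at most once. Hence (iii) implies $g(F_n)\to g(F)$ almost everywhere. If $B$ is the supremum in (iv), then (i) gives

$$|g(F_n)-U|\le C|F_n-U|^\beta\le CB^\beta\phi_{-\lambda\beta}.$$

The right-hand side is integrable, so dominated convergence in (1) proves the theorem. □

### 4.2 Proof of Theorem 2.2

As in [8, Section 5.2], we discard short intervals around the points $x_i$. By (ii), $F(x_i)=d_i$, and there is a $c>0$ with

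$$|F(t)-d_i|\ge c\,\big(|t-x_i|\wedge1\big),\qquad t\in\mathbb R,\ 1\le i\le k. \tag{6}$$

Indeed, the positive derivative gives this near $x_i$, and monotonicity extends it to $\mathbb R$ after decreasing $c$. If $k=0$, take $c=1$.

Put $D:=G-F$. We claim that if $|t-x_i|>\|D\|_\infty/c$ for all $i$, then

$$|g(G(t))-g(F(t))|\le(C\vee c^{-\beta})\,|D(t)|^\beta. \tag{7}$$

If $|D(t)|\ge c$, the right-hand side is at least 1, so (7) holds. Otherwise (6) gives $|D(t)|<|F(t)-d_i|$ for $1\le i\le k$. Then $F(t)$ and $G(t)$ lie in the same component of $[0,1]\setminus\{d_1,\dots,d_k\}$. The Hölder bound in (i), which extends to 0 and 1 by continuity, gives (7).

The remaining $t$ have Lebesgue measure at most $2k\|D\|_\infty/c$. Therefore

$$\int_{\mathbb R}|g(G)-g(F)|\,dt\le\frac{2k}{c}\|D\|_\infty+(C\vee c^{-\beta})\int_{\mathbb R}|D|^\beta\,dt. \tag{8}$$

Let $\eta:=\|D\|_\lambda$. Then $\|D\|_\infty\le1\wedge\eta\le\eta^{\beta\wedge1}$. For $\beta\le1$, the last integral in (8) is at most $\eta^\beta\int\phi_{-\lambda\beta}\,dt$, and $\lambda\beta>1$. For $\beta>1$, the assumption $\lambda\ge1$ bounds it by $\int(1\wedge\eta/|t|)^\beta dt=2\beta\eta/(\beta-1)$. Thus the left-hand side of (8) is at most $K\eta^{\beta\wedge1}$, with $K$ independent of $G$. By (1), this proves both $G\in\mathbb F_g$ and (2). □

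## A A Glivenko–Cantelli bound for averages of random df

The following lemma combines two classical devices: Bernstein's exponential moment estimate, and the quantile grid from the proof of the Glivenko–Cantelli theorem. For the empirical df, Bartl and Mendelson [2] obtain a sharper bound from Talagrand's inequality. They also treat the far tails separately from the range where cancellation occurs, as we do in Lemma 3.1(b).

**Lemma A.1** *For each $n$, let $F_n$ be an average of $n$ i.i.d. random df. The $F_n$ are defined on one probability space, with arbitrary dependence between different $n$. Put $m_n:=\mathbb EF_n$ and $v_n:=m_n\wedge(1-m_n)$. Then almost surely, for all large $n$ and simultaneously for all $t\in\mathbb R$,*

$$n|F_n(t)-m_n(t)|\le6\sqrt{1+nv_n(t)}\,\log n .$$

**Proof** Let $\xi_1,\dots,\xi_n$ be i.i.d. in $[0,1]$ with mean $u$. Their variance is at most $v:=u\wedge(1-u)$. Put $S:=\sum_i(\xi_i-u)$ and $\theta:=(1+nv)^{-1/2}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm\theta S}\le(1+\theta^2v)^n\le e$. Markov's inequality gives

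$$\mathbb P\big[\,|S|>3\sqrt{1+nv}\,\log n\,\big]\le2e\,n^{-3}. \tag{9}$$

The mean $m_n$ is a df, by bounded convergence. Apply (9) to the values and the left limits of the $n$ summands of $F_n$ at the points $t_j:=m_n^{\leftarrow}(j/n)$, $0<j<n$. The union of these exceptional events has probability at most $4e\,n^{-2}$. By the Borel–Cantelli lemma, almost surely none of them occurs once $n$ is large.

Fix such an $n\ge3$. Add the points $t_0:=-\infty$ and $t_n:=\infty$, where $F_n-m_n$ has limit zero. Given $t$, choose $j$ with $t_j\le t<t_{j+1}$. Then

$$F_n(t_j)\le F_n(t)\le F_n(t_{j+1}-),\qquad \frac jn\le m_n(t_j)\le m_n(t)\le m_n(t_{j+1}-)\le\frac{j+1}n .$$

At both ends, $m_n$ and hence $v_n$ differ from their values at $t$ by at most $1/n$. Consequently

$$n|F_n(t)-m_n(t)|\le1+3\sqrt{2+nv_n(t)}\,\log n\le6\sqrt{1+nv_n(t)}\,\log n .\qquad\square$$

## References

[1] Andersen, N.T., Giné, E. and Zinn, J. (1988) The central limit theorem for empirical processes under local conditions: the case of Radon infinitely divisible limits without Gaussian component. *Transactions of the American Mathematical Society*, 308(2).

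[2] Bartl, D. and Mendelson, S. (2023) On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2308.04757.

[3] Dedecker, J. and Merlevède, F. (2018) Behavior of the empirical Wasserstein distance in $\mathbb R^d$ under moment conditions. arXiv:1807.09031.

[4] Jones, B.L. and Zitikis, R. (2003) Empirical estimation of risk measures and related quantities. *North American Actuarial Journal*, 7(4), 44–54.

[5] Krätschmer, V., Schied, A. and Zähle, H. (2014) Quasi-Hadamard differentiability of general risk functionals and its application. arXiv:1401.3167.

[6] Mason, D.M. (1981) Bounds for weighted empirical distribution functions. *Annals of Probability*, 9(5), 881–884.

[7] Mason, D.M. (1982) Some characterizations of almost sure bounds for weighted multidimensional empirical distributions and a Glivenko–Cantelli theorem for sample quantiles. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59(4), 505–513.

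[8] Zähle, H. (2010) Rates of almost sure convergence of plug-in estimates for distortion risk measures. Preprint 2010-01, Fakultät für Mathematik, Technische Universität Dortmund. All numbering and comments refer to this version.

[9] Zähle, H. (2013) Marcinkiewicz–Zygmund and ordinary strong laws for empirical distribution functions and plug-in estimators. arXiv:1301.0726.
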